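# Minimax Limits of Trajectory-wise Control Variates for Policy Gradients under Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates (CVs) lower the variance of policy gradient estimates and keep them unbiased. The trajectory-wise CV (TrajCV) of Cheng, Yan and Boots and its doubly robust extension have optimality guarantees when their critics are exact. In practice the critic comes from an imperfect simulator, and it was left open whether another design is then preferable. We determine how much any design can gain. We assume that each transition law is only known to lie in a convex set, and we compare with the smallest worst-case variance attainable by any CV. For horizon $h$, TrajCV built on the nominal simulator can lose a factor $\Theta(h)$. Yet every uncertainty set contains a Markov simulator whose Q-function loses only $O(\log^2 h)$. We construct a problem on which this factor is unavoidable for every critic, every weighting, and every interleaving of states with action randomness, while a CV that keeps one counter avoids it.

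**Keywords:** Reinforcement Learning, Policy Gradient, Control Variate, Minimax Lower Bound

## 1 Introduction

Policy gradient methods [1] improve a policy from sampled rollouts, and the number of rollouts they need grows with the variance of the gradient estimate. CVs are the standard unbiased remedy. Early CVs depend on the current state [2], and later ones also on the current action [3]. Cheng, Yan and Boots [4] proposed TrajCV, which cancels the noise of future actions as well. The same estimator appears in [5]. They derived it by applying the law of total variance in the natural temporal ordering, and proved this ordering best when the critic is exact. Huang and Jiang [6] added a critic for the gradient of the Q-function and obtained the doubly robust policy gradient (DR-PG).

The optimality results in this line assume exact critics [4, 6, 7] or consistently estimated ones [8]. For an inexact critic there are variance formulas and upper bounds [6, 9], but these do not say how well another CV could do with the same imperfect knowledge. Indeed, Section 4.3 of [4] suggests that, with a biased simulator, ordering the action randomness first could be superior, and leaves the choice to future work. Multi-fidelity policy gradients [10] use a CV of that kind.

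In this paper, we settle the worst-case version of this question. We describe model error by rectangular uncertainty sets, as in robust dynamic programming [11, 12]. We then compare the worst-case variance of a CV with that of the best CV for the same sets.

| CV | Largest possible ratio |
|---|---|
| TrajCV with the nominal simulator | $\Theta(h)$ (Theorem 1) |
| TrajCV with the best simulator in the set | $\Theta(\log^2 h)$ (Theorems 2 and 3) |
| Best memoryless CV, a class that contains DR-PG | $\Theta(\log^2 h)$ (Theorems 2 and 3) |
| A critic that also sees the running estimate | $1$ (Proposition 1) |

The constants are universal. In particular, they do not depend on the size of the state space, the costs, or the uncertainty sets.

The closest minimax formulations we know are robust data collection [13], which optimizes the behavior policy, and robust mean-variance hedging [14], which treats uncertain volatility. To our knowledge, the ratios above are new. Our proofs borrow three ideas: concavification from repeated games [15], dyadic martingale approximation [16, 17], and feedback on the running error from variance-optimal hedging [18].

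## 2 Problem Setup and Background

We follow the notation of [4]. States and actions are finite, the state includes the time, the start state $s_1$ is fixed, and the cost $c$ is known. The policy $\pi$ gives positive probability to each of at least two actions, and $\kappa<1$ is its largest action probability. A colon denotes summation. We write
$$C_t=c(S_t,A_t),\qquad N_t=\nabla\log\pi_{S_t}(A_t),\qquad G_t=N_tC_{t:h},\qquad G=G_{1:h}.$$
The mean of $G$ is the policy gradient. The histories are $H_k=(S_1,A_1,\dots,S_k)$ and $F_k=(H_k,A_k)$. Step $h+1$ has one dummy state and action. The symbol $\mathbb V$ denotes the trace of the variance.

### 2.1 Model Error

For each $(s,a)$ we are given a nonempty compact convex set $\mathcal D_{s,a}$ of next-state distributions, such as a ball around a simulator's prediction. A *dynamics* $d$ assigns a law of $S_{k+1}$ to each history $F_k$. It is *Markov* if this law depends only on $(S_k,A_k)$.

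We write $d\in\mathcal D$ if the law always lies in $\mathcal D_{S_k,A_k}$. Dependence on the history accounts for state variables that the simulator omits. We set $Q^d_k=\mathbb E_d[C_{k:h}\mid F_k]$, defined at every history by running $\pi$ and $d$ forward.

### 2.2 General Control Variates

Let $\mathcal Y_t$ be the set of functions $Y$ of the trajectory such that $\mathbb E_d[Y\mid H_t]=0$ for every dynamics $d$, inside or outside $\mathcal D$. We study two targets.

- The component $X=G_t$, with CVs in $\mathcal Y_t$. This is the setting of [4].
- The full gradient $X=G$, with CVs in $\mathcal Y_1$. Then $G-Y$ ranges over all single-trajectory estimators that are unbiased for every dynamics.

The following lemma is standard in spirit; see [6, 7, 19].

**Lemma 1.** *$Y\in\mathcal Y_t$ if and only if $Y=Y_{t:h}$ for functions $Y_k$ of $F_k$ with $\mathbb E[Y_k\mid H_k]=0$. Let $\Delta_kX=\mathbb E_d[X\mid F_k]-\mathbb E_d[X\mid H_k]$. Then*
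$$\mathbb V_d[X-Y]=\rho_d+\mathcal E_d(Y),\qquad \mathcal E_d(Y):=\sum_{k=t}^h\mathbb E_d\|\Delta_kX-Y_k\|^2,\tag{1}$$
*where $\rho_d\ge0$ does not depend on $Y$.*

Thus $\rho_d$ is the residue left when $d$ is known, and $\mathcal E_d$ is the *excess variance*. Our benchmarks are
$$\mathbb V^\star=\inf_Y\sup_{d\in\mathcal D}\mathbb V_d[X-Y],\qquad \mathcal E^\star=\inf_Y\sup_{d\in\mathcal D}\mathcal E_d(Y)\ \le\ \mathbb V^\star .$$

A policy can be reparameterized as $A_k=\omega(S_k,R_k)$ with independent $R_k$. Identity (1) still holds if $Y_k$ also depends on $R_1,\dots,R_k$ and has zero mean over $R_k$. Such CVs do not lower the benchmarks, because the $R_k$ can be averaged out given the trajectory. The benchmarks therefore cover every feasible ordering in [4].

### 2.3 Memoryless Control Variates

Given a critic $\hat q$, put $\hat Q_k=\hat q(S_k,A_k)$. TrajCV for $G_t$ has the terms
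$$Y_k=N_t\hat Q_k-\mathbb E[N_t\hat Q_k\mid H_k],\qquad k\ge t.$$

We call a CV *memoryless* if each of its terms sees only one state. That is, $Y_k$ has zero mean over $R_k$ and is a square-integrable function of
$$N_1,\dots,N_k,\qquad S_{r(k)},\qquad R_{r(k)},\dots,R_k,$$
where $r(k)\le k$ is fixed in advance.

The choice $r(k)=k$ contains TrajCV and DR-PG, with arbitrary critics and arbitrary weights on their terms. Now take any ordering that interleaves $S_1,S_2,\dots$ with $R_1,R_2,\dots$ and puts each $R_k$ before $S_{k+1}$. The CV obtained from it with any Markov simulator and any $\omega$ is memoryless, with $S_{r(k)}$ the last state listed before $R_k$. The action-randomness-first ordering for $G_1$ has $r(k)=1$.

## 3 Why We Need to Choose the Simulator

The usual practice is to take for $\hat q$ the Q-function of a nominal simulator. This can be far from optimal, even when the simulator is the center of the uncertainty set.

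**Theorem 1.**

*(a) For any Markov $\hat d\in\mathcal D$, TrajCV for $G_t$ with the Q-function of $\hat d$ has $\mathcal E_d\le4h\,\mathbb V^\star$ for all $d\in\mathcal D$.*

*(b) For $h\ge3$ and $0<\epsilon\le1$, there is a problem with $G=G_1$ whose uncertainty sets are total-variation balls of radius $\epsilon$ around a deterministic simulator, with the following property. Built on this simulator, the action-randomness-first CV gives variance at most $1$ under every dynamics. TrajCV gives variance at least $\epsilon(h-2)/2-1$ under some Markov $d\in\mathcal D$.*

In this example the simulator repeatedly treats an action as decisive, and the real system repeatedly undoes it. TrajCV adds noise each time. This confirms the suspicion raised in [4]. We show next that almost all of the loss can be avoided without changing the ordering.

## 4 Minimax Trajectory-wise Control Variates

### 4.1 A Multiscale Strategy

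The error of a critic is the expected sum of its future Bellman errors. We look for a critic whose Bellman errors are controlled on every time interval, under all $d\in\mathcal D$ at once.

Let $\operatorname{cav}f(\lambda)=\sup_\zeta\mathbb E f(\lambda+\zeta)$, where $\zeta$ ranges over finitely supported random vectors with mean zero. This is the concave envelope of $f$. Starting from $\phi(\lambda)=-\|\lambda\|^2$ at step $h+1$, define
$$\phi(s,a,\lambda)=2\langle\lambda,c(s,a)\rangle+\operatorname{cav}\Big[\max_{p\in\mathcal D_{s,a}}\mathbb E_{S'\sim p,\,A'\sim\pi_{S'}}\,\phi(S',A',\cdot)\Big](\lambda).\tag{2}$$
Here $\lambda$ has the dimension of the cost. Set
$$u(s,a)=\phi(s,a,0),\qquad q^\circ(s,a)=\tfrac12\nabla_\lambda\phi(s,a,0).$$
Without model error, $u=0$ and $q^\circ$ is the Q-function. In general, $u$ acts as a budget.

**Fact 1.** On any time interval, the square of the expected total Bellman error of $q^\circ$ is at most the expected decrease of $u$ (Lemma 2).

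**Fact 2.** Some dynamics in $\mathcal D$ turns the budget $u$ into variance that no CV can remove (Lemma 4).

Each of the $\log_2 h$ dyadic time scales can spend the budget only once. Adding the standard deviations over the scales gives the factor $\log^2h$.

### 4.2 Design of the Simulator

The critic $q^\circ$ need not be the Q-function of any dynamics, so we approximate it by one. Working backward from $\hat q=0$ at step $h+1$, choose
$$\hat d_{s,a}\in\arg\min_{p\in\mathcal D_{s,a}}\big|c(s,a)+\mathbb E_{p,\pi}\,\hat q(S',A')-q^\circ(s,a)\big|,\tag{3}$$
and set $\hat q(s,a)=c(s,a)+\mathbb E_{\hat d_{s,a},\pi}\,\hat q(S',A')$. Then $\hat d\in\mathcal D$ is Markov and $\hat q$ is its Q-function.

**Theorem 2.** *Let $K=1+\lceil\log_2h\rceil^2$.*

*(a) For every $t$, TrajCV for $G_t$ with the simulator (3) satisfies*
$$\sup_{d\in\mathcal D}\mathcal E_d\le4K\min\Big\{\mathbb V^\star,\ \frac{\mathcal E^\star}{1-\kappa}\Big\}.$$
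*In particular, its worst-case variance is at most $(1+4K)\mathbb V^\star$.*

*(b) For the full gradient $G$, the same bounds hold with $K$ in place of $4K$, for a memoryless CV whose $k$th term is a function of $(S_k,A_k,N_{1:k-1})$.*

The bound in terms of $\mathcal E^\star$ remains informative when the model error is small. With no model error it gives zero excess, which recovers the optimality theorem of [4]. The critic in (b) has the same inputs as DR-PG, but it need not be affine in the accumulated score.

### 4.3 The Factor $\log^2h$ is Optimal

**Theorem 3.** *Let $h\ge13$, $n=\lfloor(h-1)/3\rfloor$ and $m=\lfloor\log_4n\rfloor$. There is a problem with $G=G_1$ and $\kappa=1/2$ such that:*

1. *some CV gives variance at most $216h$ under every $d\in\mathcal D$;*
2. *every memoryless CV has excess variance at least $nm^2/192=\Omega(h\log^2h)$ under some Markov $d\in\mathcal D$.*

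The problem is a bank of filters that may be reset. Actions are uniform on $\{-1,1\}$. The policy parameter affects only the first action, through $\pi_{s_1}(a)\propto e^{\theta a}$ at $\theta=0$. Hence $N_1=A_1$ and all other scores vanish.

For $k\ge2$, the state consists of a stake $W_k$ and a vector $Z_k\in\mathbb R^m$, with $W_2=(1+A_1)/2$ and $Z_2=0$. The costs are
$$C_1=0,\qquad C_k=W_k\sum_{\ell=1}^m4^{-\ell}Z_{k,\ell}.$$
Let $\chi_{k,\ell}=\mathbf 1\{|Z_{k,\ell}|\le2^\ell\}$. For $2\le k<h$, the uncertainty set consists of all mixtures of two transitions.

- **Continue.** The stake is unchanged, and $Z_{k+1,\ell}=(1-4^{-\ell})Z_{k,\ell}+\chi_{k,\ell}A_k$.
- **Reset.** The stake doubles with probability $1/4$ and otherwise becomes $0$. Independently, $Z_{k+1}$ is redrawn from the law $\nu_{k+1}$ that it would have if no reset ever occurred.

Only finitely many states are reachable.

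In this problem, the advantage of an action grows like the logarithm of the time until the next reset. That time is unknown. The time *since* the last reset is a good substitute, because the two logarithms differ by $O(1)$ on average between resets. A single state, however, does not reveal it.

One additional running total is enough to close the gap in every problem.

**Proposition 1.** *For the full gradient, $\mathbb V^\star$ is attained by a CV whose $k$th term depends only on $(S_k,A_k,N_{1:k-1})$ and on the running estimate $\sum_{j<k}(N_{1:j}C_j-Y_j)$.*

## 5 Discussion

In the worst case, the choice of simulator matters much more than the form of the CV. The nominal simulator can cost a factor of order $h$. Once the simulator is chosen by (3), no change of ordering, reparameterization or critic gains more than order $\log^2h$, and there are problems where gaining that much requires memory.

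The results have three limits. First, they concern single-trajectory estimators and their averages, and they treat computation in the model as free. Second, Theorem 3 is asymptotic: its constants are not optimized, and it relies on rare states with high stakes. Third, our lower bounds hold whether or not the true dynamics is required to be Markov, but the benchmark in our upper bounds allows history dependence. We do not know whether Theorem 2 holds against a benchmark restricted to Markov dynamics.

## References

[1] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[2] E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 2004.

[3] G. Tucker, S. Bhupatiraju, S. Gu, R. E. Turner, Z. Ghahramani, and S. Levine. The mirage of action-dependent baselines in reinforcement learning. *ICML*, 2018.

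[4] C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263, 2019.

[5] S. Pankov. Reward-estimation variance elimination in sequential decision processes. arXiv:1811.06225, 2018.

[6] J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. *ICML*, 2020.

[7] Z. Zhao, S. Zhang, and K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

[8] N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.

[9] H.-R. Pan, F. Draye, and B. Schölkopf. ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.

[10] X. Liu, C. Neary, K. Gupta, W. A. Suttle, C. Ellis, U. Topcu, and D. Fridovich-Keil. A multi-fidelity control variate approach for policy gradient estimation. *TMLR*, 2026.

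[11] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[12] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

[13] C. Chen, S. D. Liu, L. Luo, R. Chandra, N. Jiang, and S. Zhang. Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146, 2026.

[14] F. Biagini, J. Mancin, and T. Meyer-Brandis. Robust mean-variance hedging via G-expectation. arXiv:1602.05484, 2016.

[15] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[16] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 2005.

[17] K. Lê. A stochastic sewing lemma and applications. *Electronic Journal of Probability*, 2020.

[18] M. Schweizer. Variance-optimal hedging in discrete time. *Mathematics of Operations Research*, 1995.

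[19] M. Zinkevich, M. Bowling, N. Bard, M. Kan, and D. Billings. Optimal unbiased estimators for evaluating agent performance. *AAAI*, 2006.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $Y\in\mathcal Y_t$. Fix a dynamics with full support, and expand $Y$ into martingale increments along $H_t,F_t,H_{t+1},\dots$. At a single value $f$ of $F_k$, with $k\ge t$, replace the transition law by a point mass at $s'$. This changes $\mathbb E[Y\mid H_t]$ by a positive multiple of $\mathbb E[Y\mid f,s']-\mathbb E[Y\mid f]$. So all transition increments vanish, and only the action increments $Y_k$ remain.

Conversely, under every $d$, such a sum has increment $Y_k$ at action $k$ and zero at every transition. Orthogonality of the increments of $X-Y$ gives (1). ∎

### A.2 Properties of the Recursion

We allow vector costs and treat targets $X=BC_{t:h}$, where either $B=N_t$ and the costs are scalar, or $B=1$. Write $U_k=u(S_k,A_k)$ and $Q^\circ_k=q^\circ(S_k,A_k)$. Both vanish at step $h+1$.

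By backward induction, each $\phi$ is bounded above by a strictly concave quadratic, so it is finite. It is concave, and $\phi(0)\ge0$. Moreover, $\phi+\|\lambda\|^2$ is convex, because this property survives translations, averages, suprema and the addition of linear terms. Hence $\phi$ is differentiable and
$$u+2\langle\lambda,q^\circ\rangle-\|\lambda\|^2\ \le\ \phi(\lambda)\ \le\ u+2\langle\lambda,q^\circ\rangle.\tag{4}$$

**Lemma 2.** *Fix $d\in\mathcal D$, and let $\delta_j=C_j+\mathbb E[Q^\circ_{j+1}\mid F_j]-Q^\circ_j$. Let $k\le l\le h+1$ and $1\ge w_k\ge w_{k+1}\ge\dots\ge0$, where $w_j$ is a function of $F_j$. Then*
$$\Big\|\mathbb E\Big[\sum_{j=k}^{l-1}w_j\delta_j\,\Big|\,F_k\Big]\Big\|^2\le U_k-\mathbb E[U_l\mid F_k].$$

*Proof.* Condition on $F_k$. By (2), the process $2\langle\lambda,C_{k:j-1}\rangle+\phi(S_j,A_j,\lambda)$ is a supermartingale for each fixed $\lambda$. In particular, $U_j$ is a supermartingale.

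Take a stopping time $\tau\in[k,l]$, and put
$$\mu=\mathbb E[\delta_{k:\tau-1}]=\mathbb E[C_{k:\tau-1}+Q^\circ_\tau]-Q^\circ_k.$$
Optional stopping and (4) give
$$U_k-\mathbb EU_\tau\ge2\langle\lambda,\mu\rangle-\|\lambda\|^2.$$
Choosing $\lambda=\mu$ yields $\|\mu\|^2\le U_k-\mathbb EU_\tau\le U_k-\mathbb EU_l$.

Finally, $\sum_{j=k}^{l-1}w_j\delta_j=\int_0^1\delta_{k:\tau_x-1}\,dx$, where $\tau_x$ is the first $j\ge k$ with $w_j\le x$, capped at $l$. Jensen's inequality finishes the proof. ∎

The next lemma is a version of the dyadic argument in [16, 17].

**Lemma 3.** *Let $\xi_k$ and $U_k\ge0$ be adapted to a filtration $\mathcal G_k$. Suppose that*
$$\|\mathbb E[\xi_{k:l-1}\mid\mathcal G_k]\|^2\le U_k-\mathbb E[U_l\mid\mathcal G_k]\qquad(t\le k\le l\le h+1).$$
*Then $\mathbb E[\|\xi_{t:h}\|^2\mid\mathcal G_t]\le KU_t$.*

*Proof.* Condition on $\mathcal G_t$, and let $L=\lceil\log_2h\rceil$. Pad the sequence to length $2^L$ with zeros, keeping $U$ constant. For a dyadic interval $I$, let $\mu_I=\mathbb E[\sum_{k\in I}\xi_k\mid\mathcal G_{\min I}]$. If $I$ has left and right halves $I^-$ and $I^+$, put
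$$D_I=\mu_{I^-}+\mu_{I^+}-\mu_I=\mu_{I^+}-\mathbb E[\mu_{I^+}\mid\mathcal G_{\min I}].$$
Telescoping gives $\xi_{t:h}=\mathbb E\xi_{t:h}+\sum_ID_I$.

For intervals of one length, the $D_I$ are orthogonal. Also $\mathbb E\|D_I\|^2\le\mathbb E\|\mu_{I^+}\|^2$, which is at most the decrease of $\mathbb EU$ across $I^+$. Since $\mathbb EU_k$ is nonincreasing and nonnegative, each of the $L$ lengths contributes a sum with $L^2$ norm at most $\sqrt{U_t}$. Thus $\mathbb V[\xi_{t:h}]\le L^2U_t$. The hypothesis also gives $\|\mathbb E\xi_{t:h}\|^2\le U_t$. ∎

**Lemma 4.** *Let $\Gamma=\sup_{d\in\mathcal D}\mathbb E_d[\|B\|^2U_t]$. Then $\mathbb V^\star\ge\Gamma$ and $\mathcal E^\star\ge(1-\kappa)\Gamma$.*

*Proof.* Fix $Y\in\mathcal Y_t$, $d^0\in\mathcal D$ and $\varepsilon>0$. We build a random dynamics $\mathbf d\in\mathcal D$ that agrees with $d^0$ before step $t$.

Attach an independent random seed to every possible history $F_k$ with $t\le k\le h$. Such a history inherits a vector $\lambda$ from its predecessor, with $\lambda=0$ when $k=t$. Its seed draws a mean-zero $\zeta$ that attains the envelope in (2) at $\lambda$ to within $\varepsilon$. Its transition law is a maximizer in (2) at $\lambda+\zeta$, and its successors inherit $\lambda+\zeta$.

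Run $\pi$ in $\mathbf d$. At each step reveal the state, then the action, then the seed of the history reached. The probability of reaching a history depends only on the seeds of its predecessors. So the unrevealed seeds remain independent, with their original laws.

Let $\zeta_k$ be the draws along the path. Let $\eta_k$ be the change in the conditional mean of $C_{t:h}$ when the seed at step $k$ is revealed. Unrolling (2) and using the orthogonality of the $\zeta_k$, we get
$$
\begin{aligned}
U_t-h\varepsilon&\le\mathbb E\Big[\sum_{k=t}^h2\langle\zeta_{t:k-1},C_k\rangle-\|\zeta_{t:h}\|^2\,\Big|\,F_t\Big]\\
&=\sum_{k=t}^h\mathbb E\big[2\langle\zeta_k,\eta_k\rangle-\|\zeta_k\|^2\,\big|\,F_t\big]\ \le\ \sum_{k=t}^h\mathbb E\big[\|\eta_k\|^2\,\big|\,F_t\big].
\end{aligned}\tag{5}
$$

*Variance.* The trajectory has the law of a single dynamics $\bar d$, namely the posterior mean of $\mathbf d$ given the history. By convexity, $\bar d\in\mathcal D$. Revealing a seed does not change the conditional mean of $Y$, by Lemma 1. So the $B\eta_k$ are among the martingale increments of $X-Y$, and
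$$\mathbb V_{\bar d}[X-Y]\ge\sum_k\mathbb E\|B\eta_k\|^2.$$

*Excess.* Condition on $H_k$ and the seeds revealed before step $k$. The vectors $x_a=\mathbb E_{\mathbf d}[X\mid H_k,A_k=a]$ depend on disjoint sets of unrevealed seeds, so they are independent. Let $v_a=\mathbb V[x_a]$ and $\pi_a=\pi_{S_k}(a)$.

Under $\mathbf d$ we have $\Delta_kX=x_{A_k}-\sum_a\pi_ax_a$, whereas $Y_k$ is fixed once $A_k$ is given. Therefore
$$\mathbb E\|\Delta_kX-Y_k\|^2\ge\sum_a\big[\pi_a(1-\pi_a)^2+(1-\pi_a)\pi_a^2\big]v_a\ge(1-\kappa)\sum_a\pi_av_a.$$
The vector $B\eta_k$ is the change in the conditional mean of $x_{A_k}$ due to one seed. Hence $\sum_a\pi_av_a\ge\mathbb E\|B\eta_k\|^2$. Removing the conditioning and summing over $k$ gives
$$\mathbb E\,\mathcal E_{\mathbf d}(Y)\ge(1-\kappa)\sum_k\mathbb E\|B\eta_k\|^2.$$

In both cases, apply (5), let $\varepsilon\to0$, and maximize over $d^0$. ∎

### A.3 Proof of Theorem 2

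Fix $d\in\mathcal D$. For a process $e_k$ adapted to $F_k$, define the conditional seminorm
$$|e|_t^2=\|e_t\|^2+\sum_{k>t}\mathbb E\big[\mathbb V[e_k\mid H_k]\,\big|\,F_t\big].$$
We have $\Delta_kX=BQ^d_k-\mathbb E[BQ^d_k\mid H_k]$. So for any critic, the CV with terms $B\hat Q_k-\mathbb E[B\hat Q_k\mid H_k]$ satisfies
$$\mathcal E_d\le\mathbb E\big[\|B\|^2\,|Q^d-\hat Q|_t^2\big].\tag{6}$$

**Step 1: the critic $q^\circ$.** We have $Q^d_k-Q^\circ_k=\mathbb E[\delta_{k:h}\mid F_k]$. Thus $|Q^d-Q^\circ|_t^2$ is the squared conditional mean of $\delta_{t:h}$ plus the second moments of its later action increments. Lemmas 2 and 3 give
$$|Q^d-Q^\circ|_t^2\le\mathbb E[\|\delta_{t:h}\|^2\mid F_t]\le KU_t.\tag{7}$$

For part (b), append $N_{1:k-1}$ to the state and use the vector cost $N_{1:k}C_k$. These costs sum to $G$, and the histories and $\mathcal D$ are unchanged. Take $B=1$, $t=1$ and the critic $q^\circ$. Then (6), (7) and Lemma 4 give the excess bound in (b).

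**Step 2: the simulator.** Return to scalar costs. Let $\hat q$ come from (3), and put $e_k=\hat Q_k-Q^\circ_k$.

As $p$ varies, the expression inside the absolute value in (3) ranges over an interval. The point of this interval nearest to zero is $e_k$. The interval also contains $\delta_k+\mathbb E[e_{k+1}\mid F_k]$, which is the value at $p=d(\cdot\mid F_k)$. Hence, for some $\beta_k\in[0,1]$ determined by $F_k$,
$$e_k=\beta_k\big(\delta_k+\mathbb E[e_{k+1}\mid F_k]\big)=\mathbb E\Big[\sum_{j=k}^h\beta_k\cdots\beta_j\,\delta_j\,\Big|\,F_k\Big].$$

We represent these products by random signs. Let $\sigma_{t-1}=1$. Given the trajectory, let the ratios $\sigma_k/\sigma_{k-1}\in\{-1,1\}$ be independent with means $\beta_k$. Put
$$\mathcal G_k=(F_k,\sigma_t,\dots,\sigma_{k-1}),\qquad \xi_k=\sigma_{k-1}\beta_k\delta_k.$$
Given $F_{k-1}$, the signs up to $\sigma_{k-1}$ are independent of the rest of the trajectory. Therefore
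$$\mathbb E[\xi_{k:l-1}\mid\mathcal G_k]=\sigma_{k-1}\,\mathbb E\Big[\sum_{j=k}^{l-1}\beta_k\cdots\beta_j\,\delta_j\,\Big|\,F_k\Big].$$
The weights $\beta_k\cdots\beta_j$ are nonincreasing in $j$, so Lemma 2 verifies the hypothesis of Lemma 3.

Taking $l=h+1$ shows that $\xi_{t:h}$ has conditional mean $e_t$. It also shows that, for $k>t$, revealing $A_k$ after $H_k$ and the earlier signs changes its conditional mean by $\sigma_{k-1}(e_k-\mathbb E[e_k\mid H_k])$. Consequently
$$|e|_t^2\le\mathbb E[\xi_{t:h}^2\mid F_t]\le KU_t.$$

With (7), the triangle inequality gives $|Q^d-\hat Q|_t^2\le4KU_t$. Then (6) and Lemma 4 give the excess bound in (a). The variance bounds in both parts follow from (1) and $\rho_d\le\mathbb V^\star$. ∎

### A.4 Proof of Theorem 1

(a) Lemma 2 with $l=h+1$ gives $|Q^d_k-Q^\circ_k|\le\sqrt{U_k}$ for every $d\in\mathcal D$, including $\hat d$. So $(Q^d_k-\hat Q_k)^2\le4U_k$. Since $U_k$ is a supermartingale, $|Q^d-\hat Q|_t^2\le4hU_t$. Apply (6) and Lemma 4.

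(b) Use the policy of Section 4.3, with $R_k=A_k$. The states are $\{-1,0,1\}$ at each step, $S_1=0$, and the only cost is $C_h=S_h$. The simulator moves from $0$ to the chosen action and never leaves $\pm1$.

Here $G=A_1S_h$, so $|G|\le1$. In the simulator $G=1$ identically. The action-randomness-first CV is therefore zero, and it gives variance at most $1$.

For $k<h$, the simulator has $\hat Q_k=A_k$ if $S_k=0$, and $\hat Q_k=S_k$ otherwise. So TrajCV equals
$$Y=A_1\sum_{k=2}^{h-1}A_k\mathbf 1\{S_k=0\}.$$
Let $d$ jump to $0$ with probability $\epsilon$ at every step, and otherwise follow the simulator. Then
$$\epsilon(h-2)=\mathbb V_d[Y]\le2\mathbb V_d[G-Y]+2.\qquad∎$$

### A.5 Proof of Theorem 3

All costs vanish when $A_1=-1$, so $G=C_{1:h}$. We use three properties of the construction.

- Under every $d\in\mathcal D$, the process $W_k^2$ is a martingale with mean $1/2$.
- By induction, $|Z_{k,\ell}|\le2^\ell+1\le\frac32\,2^\ell$.
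- Without resets, $\mathbb EZ_{k+1,\ell}^2\le(1-4^{-\ell})^2\,\mathbb EZ_{k,\ell}^2+1$. So under $\nu_k$ we have $\mathbb EZ_{k,\ell}^2\le\frac47\,4^\ell$, and Markov's inequality gives $\mathbb E\chi_{k,\ell}\ge3/7$.

**Part 1: a CV with a counter.** Let $T_k\ge1$ count the consecutive steps, up to and including $k$, on which the stake has had its current value. Set $Y_1=0$ and
$$Y_k=W_kA_k\sum_{\ell:\,4^\ell\le T_k}\chi_{k,\ell}.$$

Fix $d\in\mathcal D$, and let $n_j$ be the number of steps with stake $2^j$. These steps are consecutive and are joined by *continue* transitions. If $n_j\ge1$, we bound the contribution of filter $\ell$ to $G-Y$ on these steps, in units of $2^j$.

- If $4^\ell>n_j$, only costs contribute, and they total at most $\frac32n_j2^{-\ell}$ in absolute value.
- If $4^\ell\le n_j$, the first $4^\ell-1$ steps contribute at most $\frac32\,2^\ell$. Each later step contributes $4^{-\ell}Z_{k,\ell}-\chi_{k,\ell}A_k$, which is $Z_{k,\ell}$ minus its *continue* update. These terms telescope to at most $3\cdot2^\ell$ in absolute value.

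The two geometric series over $\ell$ sum to at most $3\sqrt{n_j}$ and $9\sqrt{n_j}$. Let $\bar W=\max_kW_k$. By Cauchy–Schwarz,
$$(G-Y)^2\le144\Big(\sum_j2^j\sqrt{n_j}\Big)^2\le144\Big(\sum_{j:\,n_j>0}2^j\Big)\Big(\sum_j2^jn_j\Big)\le288\,\bar W\sum_{k=2}^hW_k.$$

If $W_k>0$, it is the largest stake so far. The maximal inequality for the martingale $W^2$ then gives $\Pr(\bar W\ge2^iW_k\mid H_k)\le4^{-i}$. Hence
$$\mathbb E[\bar WW_k]\le\Big(1+\sum_{i\ge1}2^{i-1}4^{-i}\Big)\mathbb EW_k^2=\frac34,$$
and $\mathbb E_d(G-Y)^2\le216h$.

**Part 2: memoryless CVs.** We use fewer than $3n$ Markov dynamics, each with a fixed reset schedule.

- For $1\le j\le n$, the dynamics $d^j$ resets exactly on the transitions out of steps $2,\dots,j+1$.
- For $0\le i\le2n-2$, the dynamics $\tilde d^i$ resets exactly on the transitions out of steps $i+2,\dots,h-1$.

Under any fixed schedule, $Z_k$ has law $\nu_k$ and is independent of $(A_1,W_k)$. The law of $(A_1,W_k)$ depends only on the number of resets so far.

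Fix $1\le j\le n$ and $n+2\le k\le2n+1$. Under $d^j$, no reset occurs from step $k$ onward. Later actions have conditional mean zero, so
$$\Delta_kG=W_kA_k\sum_{\ell=1}^m\chi_{k,\ell}\big(1-(1-4^{-\ell})^{h-k}\big).$$
Since $h-k\ge n\ge4^\ell$, each bracket is at least $1-1/e$. Also $\frac37(1-1/e)>\frac14$. Jensen's inequality gives
$$\mathbb E_{d^j}(\Delta_kG)^2\ge\tfrac12(m/4)^2=m^2/32.\tag{8}$$

Let $Y$ be memoryless and write $r=r(k)$. Then $Y_k$ is a function of $(A_1,S_r,R_r,\dots,R_k)$. There are two cases.

*Case $r\le j+1$.* Under $d^j$, the coin that decides the stake on the transition out of step $j+1$ is independent of $Y_k$. The variable $\Delta_kG$ vanishes unless this coin doubles the stake, which has probability $1/4$. By Cauchy–Schwarz,
$$\mathbb E[Y_k\,\Delta_kG]\le\tfrac12\|Y_k\|_{L^2}\|\Delta_kG\|_{L^2}.$$
Therefore
$$\mathbb E_{d^j}(\Delta_kG-Y_k)^2\ge\tfrac34\,\mathbb E_{d^j}(\Delta_kG)^2\ge m^2/64.$$

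*Case $r\ge j+2$.* Put $i=r-j-2$, which lies in $[0,2n-2]$. Both $d^j$ and $\tilde d^i$ make exactly $j$ resets before step $r$. So $Y_k$ has the same law under both. Under $\tilde d^i$, the transition out of step $k$ is a reset, so $\Delta_kG=0$. Using $(x-y)^2+y^2\ge x^2/2$ and (8),
$$\mathbb E_{d^j}(\Delta_kG-Y_k)^2+\mathbb E_{\tilde d^i}(\Delta_kG-Y_k)^2=\mathbb E_{d^j}\big[(\Delta_kG-Y_k)^2+Y_k^2\big]\ge m^2/64.$$

For fixed $k$, distinct values of $j$ give distinct values of $i$, so no term of (1) is used twice. Summing over the $n^2$ pairs $(j,k)$ gives
$$\sum_j\mathcal E_{d^j}(Y)+\sum_i\mathcal E_{\tilde d^i}(Y)\ge n^2m^2/64.$$
One of these dynamics therefore has excess variance at least $nm^2/192$. ∎

### A.6 Proof of Proposition 1

Use the augmented states and vector costs of Section A.3. Let $\Psi(x)=\|x\|^2$ at step $h+1$, and define
$$\Psi(s,x)=\min_{y:\ \mathbb E_{\pi_s}y(A)=0}\ \mathbb E_{A\sim\pi_s}\max_{p\in\mathcal D_{s,A}}\mathbb E_{S'\sim p}\,\Psi\big(S',\,x+c(s,A)-y(A)\big).$$
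These functions are finite, convex and coercive in $x$, so the minima exist.

For a fixed CV, the running value of $x$ is a function of the history. A dynamics in $\mathcal D$ can therefore choose a maximizing $p$ at every step. Lemma 1 and backward induction give
$$\Psi(s_1,x)=\min_Y\max_{d\in\mathcal D}\mathbb E_d\|x+G-Y\|^2.$$
The minimum is attained by always choosing a minimizing $y$, and this CV has the stated form.

The trajectory laws of $\mathcal D$ form a compact set. The set is convex by the posterior-mean argument of Lemma 4. For each $Y$, the minimax theorem then gives
$$\max_{d\in\mathcal D}\mathbb V_d[G-Y]=\min_x\max_{d\in\mathcal D}\mathbb E_d\|x+G-Y\|^2.$$
Hence $\mathbb V^\star=\min_x\Psi(s_1,x)$, and the CV started from a minimizing $x$ attains it. ∎
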